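\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of the consistency criterion for a discretized
single-input homogeneous controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyakov, Efimov and Ping constructed a sampled-time version of a homogeneous
controller. They also gave a necessary and sufficient condition for it to be
consistent, that is, to approximate the original controller and to keep its
finite-time or nearly fixed-time stability for every constant sampling period.
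Their theorem concerns controllable single-input linear plants with a nilpotent
system matrix, and controllers of non-zero homogeneity degree. We give a short
self-contained proof under the same assumptions. It rests on an exact identity:
the sampled control is an average of the original control along the
sampling-free trajectory, with a signed polynomial weight that depends only on
the order of the plant.
\end{abstract}

\section{Introduction}

A dynamical system is homogeneous if dilations of the state space carry its
trajectories to trajectories, up to a change of the time scale. The use of
weighted dilations in stability theory goes back to \cite{Zubov}. More general
dilations and homogeneous Lyapunov functions are treated in \cite{Kawski},
\cite{Rosier}, \cite{Book}. For an asymptotically stable homogeneous system, the
sign of the degree decides how solutions converge: a negative degree gives
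finite-time stability and a positive one gives nearly fixed-time stability
\cite{BB}, \cite{APA}. Feedbacks of this kind for linear plants can be built
from implicitly defined Lyapunov functions \cite{Korobov}, \cite{PEP15},
\cite{ZPEP}.

Sampling may destroy both kinds of convergence \cite{AB}, \cite{Levant},
\cite{EPLP}. Discretizations that keep them are called consistent \cite{PEB}.
Digital implementation remains an active subject; see \cite{Zhou} for
quantization and \cite{Zapf} for implicit schemes. Polyakov, Efimov and Ping
\cite{PEP}, \cite{PEPj} discretized the controller of \cite{PEP15}, \cite{ZPEP}
for plants of arbitrary order. Their main theorem \cite[Theorem~5]{PEP} deals
with a controllable nilpotent single-input plant and a non-zero degree. It says
that the scheme is consistent exactly when the canonical homogeneous norm
decreases after a fixed number of steps, on an explicit range of initial states.
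(All numbering and comparisons below refer to the preprint \cite{PEP}.)

Theirs is the only proof known to us, and it has three laborious parts.
Convergence of the sampled control to the original one is derived from a series
expansion of a matrix exponential, a second dilation and a special case of the
Baker--Campbell--Hausdorff formula \cite[Proposition~1, Lemmas~4, 5]{PEP}.
Decrease of the norm near zero (positive degree) or near infinity (negative
degree) is taken from the estimates for Input-to-State Stability
\cite[Lemmas~2, 7, Theorem~7]{PEP}. Finally, a piecewise Lyapunov function is
constructed and checked on three regions.

This paper proves the same theorem without these three parts. Interpolation of a
scalar polynomial shows that the sampled control is a weighted average of the
original one (Proposition~\ref{prop:avg}). The approximation property, the
dilation symmetry of the scheme and the decrease of the norm each follow in a few
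lines. The criterion is then obtained by a compactness argument. No result of
\cite{PEP} is used without proof.

The scheme and the criterion are due to \cite{PEP}. So are the formula for
solutions, the first two statements of Corollary~\ref{cor:main}, the decrease
property behind the third one, and the statement of Lemma~\ref{lem:dead}. The
other borrowed ideas are classical. Averaging a control over one sampling period
is the principle of equivalent areas \cite{Andeen}, to which our identity reduces
for a first order plant. The nilpotence in Lemma~\ref{lem:dead} is that of
deadbeat control \cite{Kalman}, \cite{Ackermann}. First order expansion of one
step and bounds between samples are standard tools for sampled-data systems
\cite{NTK}, \cite{NTS}. Functions that decrease after several steps are the
finite-step Lyapunov functions of \cite{AP}, \cite{GGLW}, \cite{GW}. Our
contribution is the averaging identity for this scheme and the short route from
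it to the theorem.

\textit{Notation}: $\N=\{0,1,2,\dots\}$; $\zero$ is a zero vector or matrix;
$I_n$ is the identity matrix and $e_n$ is its last column; $P\succ0$ means that
$P$ is symmetric and positive definite; $\|x\|=\sqrt{x^\top Px}$, with $P$ fixed
in Section~\ref{sec:design}, and matrices carry the induced norm;
$S=\{x\in\R^n:\|x\|=1\}$; $z^k$ is the $k$-th iterate of a map $z$; $\mathcal K$
consists of the continuous strictly increasing functions on $[0,+\infty)$ that
vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones among them.

\section{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0,\quad x(0)=x_0\in\R^n .
\end{equation}
All stability notions are global and uniform, as in \cite{PEP}. A closed loop is
\textit{Lyapunov stable} if $\|x(t)\|\le\sigma(\|x_0\|)$ for some
$\sigma\in\mathcal K_\infty$ and all $t\ge0$, $x_0\in\R^n$. A Lyapunov stable
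closed loop is \textit{finite-time stable} if $x(t)=\zero$ for $t\ge T(x_0)$,
where $T$ is locally bounded. It is \textit{nearly fixed-time stable} if for each
$r>0$ there is $T_r$ such that $\|x(t)\|<r$ for all $t\ge T_r$ and all $x_0$.

\begin{definition}[\cite{PEP}]\label{def:cons}
Suppose that a feedback $u$, continuous outside the origin, makes
\eqref{eq:plant} finite-time (resp., nearly fixed-time) stable. Feedbacks
$\tilde u_h$, $h>0$, form a consistent discretization of $u$ if they have two
properties.
\begin{itemize}
\item \textbf{Consistency of Stability}: for every $h>0$, the control
$u(t)=\tilde u_h(x(kh))$, $t\in[kh,(k+1)h)$, $k\in\N$, makes \eqref{eq:plant}
finite-time (resp., nearly fixed-time) stable.
\item \textbf{Control Approximation}: whenever $0<r_1<r_2$, there is
$\omega\in\mathcal K$ such that $|\tilde u_h(x)-u(x)|\le\omega(h)$ for all $h>0$
and $r_1\le\|x\|\le r_2$.
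\end{itemize}
\end{definition}

Our task is to prove the criterion of \cite{PEP} for this property. Its
hypothesis on the plant is in force throughout the paper.

\begin{assumption}\label{as:1}
The input is scalar, $A$ is nilpotent, and $\{A,B\}$ is controllable.
\end{assumption}

\section{Preliminaries: Homogeneous systems}

\subsection{Linear dilation and homogeneous norm}\label{sec:norm}

We recall some notions from \cite{Book}. Let $P\succ0$ and
$PG_\dn+G_\dn^\top P\succ0$. The matrix $G_\dn$ generates the linear dilation
$\dn(s)=e^{sG_\dn}$, and we write $D_\lambda=\dn(\ln\lambda)$ for $\lambda>0$.
For $x\ne\zero$,
\[
\tfrac{d}{ds}\ln\|\dn(s)x\|\ \ge\ \beta:=\min_{v\in S}v^\top PG_\dn v>0 .
\]
Hence $x=D_rv$ for a unique pair $r>0$, $v\in S$. The \textit{canonical
homogeneous norm} is defined by $\|x\|_\dn=r$ and $\|\zero\|_\dn=0$, so that
$\|D_\lambda x\|_\dn=\lambda\|x\|_\dn$. For $r>0$ the sets
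\[
\Omega_r=\{x:\|x\|_\dn\le r\}\quad\text{and}\quad\{x:\|x\|_\dn<r\}
\]
are the images under $D_r$ of the closed and the open unit ball of $\|\cdot\|$.
Therefore $\|\cdot\|_\dn$ is continuous, and each $\Omega_r$ is a compact
neighborhood of the origin. These neighborhoods shrink to the origin as $r\to0$,
because $\|D_r\|\le r^\beta$ for $r\le1$.

\subsection{Homogeneous stabilization of linear plant}\label{sec:design}

The controller of \cite{PEP15}, \cite{ZPEP}, in the form given in
\cite[Theorem~3]{PEP}, has a degree $\mu\ne0$ and a rate $\rho>0$. One solves
\begin{equation}\label{eq:G0}
AG_0-G_0A+BY_0=A,\quad G_0B=\zero,
\end{equation}
puts $G_\dn=I_n+\mu G_0$, $K_0=Y_0(G_0-I_n)^{-1}$, $A_0=A+BK_0$, and solves
\begin{equation}\label{eq:LMI}
\begin{gathered}
A_0X+XA_0^\top+BY+Y^\top B^\top+\rho(G_\dn X+XG_\dn^\top)=\zero,\\
G_\dn X+XG_\dn^\top\succ0,\quad X\succ0 .
\end{gathered}
\end{equation}
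With $P=X^{-1}$ and $K=YX^{-1}$, the feedback is
\begin{equation}\label{eq:u}
u(x)=K_0x+\|x\|_\dn^{1+\mu}K\dn(-\ln\|x\|_\dn)x,\qquad u(\zero)=0 .
\end{equation}
Such matrices are known to exist for $\mu\in[-1,1/n]$. We do not need this fact,
since the criterion is about a controller that has already been designed.

Multiplying the first equation of \eqref{eq:G0} by $A^j$ and taking traces gives
$Y_0A^jB=\operatorname{tr}A^{j+1}=0$ for all $j\in\N$. By controllability
$Y_0=\zero$. Thus $K_0=\zero$, $AG_\dn=(G_\dn+\mu I_n)A$ and $G_\dn B=B$, whence
\begin{equation}\label{eq:hom}
AD_\lambda=\lambda^\mu D_\lambda A,\qquad D_\lambda B=\lambda B,\qquad
u(D_\lambda v)=\lambda^{1+\mu}Kv\quad(v\in S).
\end{equation}
Multiplying \eqref{eq:LMI} by $P$ on both sides gives the inequality required in
Section~\ref{sec:norm}, together with
\begin{equation}\label{eq:skew}
PH+H^\top P=\zero,\qquad H:=A+BK+\rho G_\dn .
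\end{equation}

As in \cite{PEP}, for $t\ge0$ let
\begin{equation}\label{eq:Q}
Q_t(r)=D_r\,e^{-\rho\theta G_\dn}e^{\theta H}D_r^{-1},\qquad
\theta=\frac{\ln(1+\mu\rho tr^\mu)}{\mu\rho},
\end{equation}
if $r>0$ and $1+\mu\rho tr^\mu>0$, and let $Q_t(r)=\zero$ otherwise. We write
$\varphi_t(x)=Q_t(\|x\|_\dn)x$.

\begin{lemma}[Sampling-free solutions]\label{lem:flow}
The map $(t,x)\mapsto\varphi_t(x)$ is continuous on $[0,+\infty)\times\R^n$, and
\begin{align}
\|\varphi_t(x)\|_\dn&=\bigl(\max\{0,\|x\|_\dn^{-\mu}+\mu\rho t\}\bigr)^{-1/\mu}
\quad(x\ne\zero),\label{eq:norm}\\
\varphi_t(D_\lambda x)&=D_\lambda\varphi_{\lambda^\mu t}(x),\label{eq:flowsym}\\
\varphi_t(x)-e^{tA}x&=\int_0^te^{(t-\tau)A}B\,u(\varphi_\tau(x))\,d\tau .
\label{eq:voc}
\end{align}
\end{lemma}

All proofs are collected in the Appendix. By the implicit function theorem $u$ is
smooth outside the origin. So a solution of \eqref{eq:plant}, \eqref{eq:u}
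follows $\varphi$ while it is non-zero, and by \eqref{eq:norm} it cannot leave
the origin. Formula \eqref{eq:norm} thus recovers the premise of
Definition~\ref{def:cons}: the sampling-free loop is finite-time stable for
$\mu<0$ and nearly fixed-time stable for $\mu>0$.

\section{Discretization of Homogeneous Control}

\subsection{Sampled control as an average}

For $h>0$ put
\[
A_h=e^{hA},\qquad B_h=\int_0^he^{\tau A}B\,d\tau,\qquad
W_h=[B_h,A_hB_h,\dots,A_h^{n-1}B_h].
\]
Inputs $w_0,\dots,w_{n-1}$, each held for time $h$, move the plant from $x$ to
\begin{equation}\label{eq:nsteps}
A_h^nx+W_h(w_{n-1},\dots,w_0)^\top .
\end{equation}
The scheme of \cite{PEP} finds the inputs that lead to $\varphi_{nh}(x)$ and
applies the first of them:
\begin{equation}\label{eq:uh}
\tilde u_h(x)=e_n^\top W_h^{-1}\bigl(Q_{nh}(\|x\|_\dn)-A_h^n\bigr)x .
\end{equation}

\begin{proposition}[Averaging identity]\label{prop:avg}
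Let $p(s)=s(s-1)\cdots(s-n+1)/n!$. For every $h>0$ the matrix $W_h$ is
invertible, and for every $x\in\R^n$
\begin{equation}\label{eq:avg}
\tilde u_h(x)=\int_0^np'(n-s)\,u(\varphi_{sh}(x))\,ds .
\end{equation}
\end{proposition}

The weight in \eqref{eq:avg} has integral $p(n)-p(0)=1$ and does not depend on
$h$. The matrix $W_h^{-1}$, which is unbounded as $h\to0$, has disappeared.

The samples $x_k=x(kh)$ of the closed loop obey $x_{k+1}=z_h(x_k)$, where
\begin{gather*}
z_h(x)=A_hx+B_h\tilde u_h(x)=M_h(\|x\|_\dn)x,\\
M_h(r)=F_h+L_hQ_{nh}(r),\qquad L_h=B_he_n^\top W_h^{-1},\qquad
F_h=A_h-L_hA_h^n .
\end{gather*}
By \eqref{eq:uh} and Lemma~\ref{lem:flow}, both $\tilde u_h(x)$ and $z_h(x)$ are
jointly continuous in $h>0$, $x\in\R^n$, and vanish at $x=\zero$. For the period
$\hat h=(|\mu|\rho n)^{-1}$ we drop the index and write $z$, $F$, $L$.

\begin{corollary}[Approximation, symmetry and decrease]\label{cor:main}\
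\begin{itemize}
\item[1)] The family \eqref{eq:uh} has the Control Approximation property.
\item[2)] $z_h(D_\lambda x)=D_\lambda z_{\lambda^\mu h}(x)$ for all $h,\lambda>0$
and $x\in\R^n$. In particular,
\begin{equation}\label{eq:ratio}
\|z^k(D_rv)\|_\dn=r\,\|z^k_{r^\mu\hat h}(v)\|_\dn,\qquad r>0,\ v\in S,\ k\in\N .
\end{equation}
\item[3)] There is $a>0$ such that $\|z(x)\|_\dn<\|x\|_\dn$ for $\|x\|_\dn\ge a$
if $\mu<0$, and for $0<\|x\|_\dn\le a$ if $\mu>0$.
\end{itemize}
\end{corollary}

\subsection{Consistency criterion}

Fix any positive numbers $\underline r^-$ and $\overline r^+$ such that
\begin{equation}\label{eq:radii}
\max_{1\le i\le n}\|F^{i-1}D_{\underline r^-}\|\le1,\qquad
\max_{\|v_1\|,\dots,\|v_n\|\le1}\Bigl\|\sum_{i=1}^nF^{i-1}Lv_i\Bigr\|_\dn
\le\overline r^+ .
\end{equation}
In \cite{PEP} these inequalities are strict, so every choice allowed there is
allowed here.

\begin{lemma}[Deadbeat property]\label{lem:dead}
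One has $F^n=\zero$. If $\mu<0$, then $z^n(\Omega_{\underline r^-})=\{\zero\}$.
If $\mu>0$, then $z^n(\R^n)\subset\Omega_{\overline r^+}$.
\end{lemma}

The next lemma reduces consistency to a convergence property of the single map
$z$. Lyapunov stability need not be checked separately.

\begin{lemma}[Reduction to convergence]\label{lem:red}
The discretization \eqref{eq:uh} is consistent if and only if for every $r>0$
there is an integer $N\ge1$ such that
\begin{equation}\label{eq:T}
z^N(\Omega_r)=\{\zero\}\ \text{ if }\mu<0,\qquad
z^N(\R^n)\subset\Omega_r\ \text{ if }\mu>0 .
\end{equation}
\end{lemma}

For $\delta>0$ and $v\in S$, the matrices $\Theta_k$ of \cite{PEP} are given by
\[
\Theta_0(\delta,v)=I_n,\qquad
\Theta_{k+1}(\delta,v)=
M_{\delta\hat h}\bigl(\|\Theta_k(\delta,v)v\|_\dn\bigr)\Theta_k(\delta,v).
\]

\begin{theorem}[Consistent discretization, {\cite[Theorem~5]{PEP}}]\label{thm:main}
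Under Assumption~\ref{as:1}, let $u$ be given by \eqref{eq:G0}--\eqref{eq:u} with
$\mu\ne0$. Put $r^*=(\underline r^-)^\mu$ if $\mu<0$ and
$r^*=(\overline r^+)^\mu$ if $\mu>0$. The family \eqref{eq:uh} is a consistent
discretization of $u$ if and only if, for some integer $k^*\ge1$,
\begin{equation}\label{eq:crit}
\|\Theta_{k^*}(\delta,v)v\|_\dn<1\quad\text{for all }\delta\in(0,r^*],\ v\in S .
\end{equation}
\end{theorem}

\begin{remark}[On the range of $\delta$]
The proof of necessity gives slightly more. If \eqref{eq:uh} is consistent, then
$k^*$ can be chosen so that the inequality in \eqref{eq:crit} holds for all
$\delta>0$.
\end{remark}

\section{Examples}

\subsection{First order plant}

Let $A=0$, $B=1$ and $X=1$, so that $u(x)=-\rho|x|^\mu x$. The weight in
\eqref{eq:avg} equals $1$, and $\tilde u_h$ is the mean of the sampling-free
control over one period. Hence $z_h=\varphi_h$, and \eqref{eq:crit} holds with
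$k^*=1$. For $\mu=-1$ one gets
$\tilde u_h(x)=-\min\{\rho,|x|/h\}\operatorname{sign}x$, which is the implicit
discretization of the relay control in \cite{AB}.

\subsection{Double integrator}

For $\dot x_1=x_2$, $\dot x_2=u$ one has $e_2^\top W_h^{-1}=[h^{-2},\,-(2h)^{-1}]$
and
\[
\tilde u_h(x)=\int_0^2\bigl(\tfrac32-s\bigr)\,u(\varphi_{sh}(x))\,ds .
\]
So the weight may change sign. Its positivity is never used in the proofs.

\section{Conclusions}

For a controllable nilpotent single-input plant, the sampled control of
\cite{PEP} is a weighted average of the homogeneous control that it discretizes.
This identity, the deadbeat property and compactness yield the consistency
criterion for both signs of the degree. As in \cite{PEP}, condition
\eqref{eq:crit} still has to be verified for a given controller. The robustness
and multiple-input results of \cite{PEP} are separate statements and have not
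been considered here.

\section{Appendix}

\subsection{Auxiliary result}

The following fact is standard.

\begin{lemma}\label{lem:K}
A nondecreasing function $\eta:[0,+\infty)\to[0,+\infty)$ with $\eta(s)\to0$ as
$s\to0^+$ is bounded above by a function of class $\mathcal K_\infty$.
\end{lemma}
\textbf{Proof.} Take $s\mapsto s+\int_1^2\eta(\tau s)\,d\tau$. The integral is
nondecreasing in $s$ and lies between $\eta(s)$ and $\eta(2s)$. For $s>0$ it
equals $s^{-1}\int_s^{2s}\eta(\tau)\,d\tau$, which is continuous.

\subsection{The proof of Lemma \ref{lem:flow}}

Identity \eqref{eq:flowsym} holds because $\theta$ and the case distinction in
\eqref{eq:Q} depend only on $tr^\mu$. Identity \eqref{eq:voc} is trivial for
$x=\zero$, so let $x=D_rv$ with $v\in S$. While $1+\mu\rho tr^\mu>0$, we have
\[
\varphi_t(x)=D_Re^{\theta H}v,\qquad
R=re^{-\rho\theta}=(r^{-\mu}+\mu\rho t)^{-1/\mu},\qquad\dot\theta=R^\mu .
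\]
By \eqref{eq:skew}, $e^{\theta H}v\in S$, and \eqref{eq:norm} follows. Continuity
of $\varphi$ follows from \eqref{eq:Q} at the points where
$\varphi_t(x)\ne\zero$, and from \eqref{eq:norm} at the other points.
Differentiating and using \eqref{eq:hom}, we get
\[
\tfrac{d}{dt}\varphi_t(x)=R^\mu D_R(A+BK)e^{\theta H}v
=A\varphi_t(x)+Bu(\varphi_t(x)).
\]
If $\mu<0$, then $R$ reaches zero at a finite time, after which $\varphi_t(x)$
and $u(\varphi_t(x))$ vanish. The input is integrable up to that time, being
bounded by a multiple of $R^{1+\mu}=-\dot R/\rho$. Variation of constants now
gives \eqref{eq:voc} for all $t\ge0$.

\subsection{The proof of Proposition \ref{prop:avg}}

For a row vector $c$, consider the polynomial
\[
q(s)=c\int_0^{sh}e^{\tau A}B\,d\tau=\sum_{j=1}^{n}\frac{(sh)^j}{j!}\,cA^{j-1}B .
\]
It has degree at most $n$, and
\[
q(0)=0,\qquad cW_h=[\,q(1)-q(0),\ \dots,\ q(n)-q(n-1)\,].
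\]
If $cW_h=\zero$, then $q$ has $n+1$ roots. So all $cA^{j-1}B$ vanish, and
$c=\zero$ by controllability. Thus $W_h$ is invertible.

For $c=e_n^\top W_h^{-1}$ we get $q(0)=\dots=q(n-1)=0$ and $q(n)=1$. Hence $q=p$,
and differentiation gives $h\,ce^{shA}B=p'(s)$. Now multiply \eqref{eq:voc} with
$t=nh$ by $c$ and substitute $\tau=sh$. The result is \eqref{eq:avg}.

\subsection{The proof of Corollary \ref{cor:main}}

\textbf{1)} By \eqref{eq:avg},
\[
|\tilde u_h(x)-u(x)|\le\Bigl(\int_0^n|p'(s)|\,ds\Bigr)
\sup_{0\le t\le nh}|u(\varphi_t(x))-u(x)| .
\]
The map $\varphi$ is continuous, $\varphi_0(x)=x$, and $u$ is continuous outside
the origin. So the right-hand side tends to zero as $h\to0$, uniformly on any
compact set $C\subset\R^n\setminus\{\zero\}$. Since $\tilde u_h(x)$ is jointly
continuous for $h>0$, the function
$\eta(s)=\sup\{|\tilde u_h(x)-u(x)|:0<h\le s,\ x\in C\}$, $\eta(0)=0$, is finite.
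Lemma~\ref{lem:K} provides $\omega$.

\textbf{2)} From \eqref{eq:hom}, \eqref{eq:flowsym} and \eqref{eq:avg} we read
$\tilde u_h(D_\lambda x)=\lambda^{1+\mu}\tilde u_{\lambda^\mu h}(x)$. Also,
\eqref{eq:hom} gives $A_\tau D_\lambda=D_\lambda A_{\lambda^\mu\tau}$. Applying
this to $B$ and integrating over $\tau\in[0,h]$ gives
$\lambda^{1+\mu}B_h=D_\lambda B_{\lambda^\mu h}$. Therefore
\[
z_h(D_\lambda x)=D_\lambda A_{\lambda^\mu h}x
+D_\lambda B_{\lambda^\mu h}\tilde u_{\lambda^\mu h}(x)
=D_\lambda z_{\lambda^\mu h}(x).
\]
Iteration yields \eqref{eq:ratio}.

\textbf{3)} On $S$ we have $u(v)=Kv$. So part 1 gives $z_h(v)=v+h(A+BK)v+o(h)$ as
$h\to0$, uniformly in $v\in S$. By \eqref{eq:skew},
\[
\|z_h(v)\|^2=1-2h\rho\,v^\top PG_\dn v+o(h)\le1-2h\rho\beta+o(h).
\]
Hence there is $\delta_0>0$ such that $\|z_{\delta\hat h}(v)\|_\dn<1$ for all
$\delta\in(0,\delta_0]$ and $v\in S$. By \eqref{eq:ratio} with $k=1$, we may take
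$a=\delta_0^{1/\mu}$.

\subsection{The proof of Lemma \ref{lem:dead}}

Let $h=\hat h$. By \eqref{eq:nsteps}, each $x$ is steered to zero in $n$ steps by
exactly one sequence $(w_0,\dots,w_{n-1})$. Its first term
$w_0=-e_n^\top W_h^{-1}A_h^nx$ moves $x$ to $Fx$. So the sequence of $Fx$ is
$(w_1,\dots,w_{n-1},0)$. After $n$ such shifts we see that the sequence of $F^nx$
is zero, that is, $A_h^nF^nx=\zero$. As $A_h$ is invertible, $F^n=\zero$.

Recall that $z(x)=Fx+L\varphi_{n\hat h}(x)$ and
$\mu\rho n\hat h=\operatorname{sign}\mu$. If $\mu<0$, then \eqref{eq:norm} shows
that $\varphi_{n\hat h}$ vanishes on $\Omega_1$, so $z(x)=Fx$ there. For
$x\in\Omega_{\underline r^-}$, the points $x,Fx,\dots,F^{n-1}x$ lie in $\Omega_1$
by \eqref{eq:radii}. Hence $z^n(x)=F^nx=\zero$. If $\mu>0$, then \eqref{eq:norm}
shows that $\varphi_{n\hat h}$ takes values in $\Omega_1$. So, by $F^n=\zero$ and
\eqref{eq:radii},
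\[
z^n(x)=\sum_{i=1}^nF^{i-1}L\,\varphi_{n\hat h}\bigl(z^{n-i}(x)\bigr)
\in\Omega_{\overline r^+}\quad\text{for all }x\in\R^n .
\]

\subsection{The proof of Lemma \ref{lem:red}}

Consistency of Stability for $h=\hat h$ implies \eqref{eq:T}, because $\Omega_r$
is a compact neighborhood of the origin.

Conversely, assume \eqref{eq:T} and fix $h>0$. By Corollary~\ref{cor:main},
Control Approximation holds, and $z_h=D_\lambda^{-1}\circ z\circ D_\lambda$ with
$\lambda^\mu=h/\hat h$. So $z_h$ has property \eqref{eq:T} as well. Both
relations in \eqref{eq:T} persist when $N$ is increased, hence
$\|z_h^k(\cdot)\|_\dn\to0$ uniformly on bounded sets as $k\to\infty$. Therefore
\[
V(x)=\sup_{k\in\N}\|z_h^k(x)\|_\dn
\]
is a locally uniform limit of maxima of finitely many continuous functions. Thus
$V$ is continuous, and $V(\zero)=0$.

For $t\in[kh,(k+1)h]$ the sampled closed loop satisfies
\[
\|x(t)\|\le\gamma\bigl(\|z_h^k(x_0)\|_\dn\bigr),\qquad
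\gamma(r):=\max_{0\le\tau\le h,\ \|y\|_\dn\le r}
\|A_\tau y+B_\tau\tilde u_h(y)\| .
\]
The function $\gamma$ is finite and nondecreasing, and $\gamma(r)\to\gamma(0)=0$
as $r\to0$. So property \eqref{eq:T} of $z_h$ gives the required convergence of
$x(t)$. For $\mu<0$ the settling time is bounded on each $\Omega_r$, and for
$\mu>0$ the convergence is uniform in $x_0\in\R^n$. Finally,
$\|x(t)\|\le\gamma(V(x_0))$ for all $t\ge0$. Lemma~\ref{lem:K}, applied to
$\eta(s)=\gamma(\max_{\|y\|\le s}V(y))$, gives Lyapunov stability.

\subsection{The proof of Theorem \ref{thm:main}}

By induction, $\Theta_k(\delta,v)v=z^k_{\delta\hat h}(v)$. In view of
\eqref{eq:ratio}, condition \eqref{eq:crit} therefore reads
\begin{equation}\label{eq:C}
\|z^{k^*}(x)\|_\dn<\|x\|_\dn\quad\text{whenever}\quad
\begin{cases}
\|x\|_\dn\ge\underline r^-&(\mu<0),\\
0<\|x\|_\dn\le\overline r^+&(\mu>0).
\end{cases}
\end{equation}
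By Lemma~\ref{lem:red}, it remains to show that \eqref{eq:C} holds for some
$k^*$ if and only if $z$ has property \eqref{eq:T}.

\textit{Sufficiency.} Consider a shell $0<r_1\le\|x\|_\dn\le r_2$ inside the
region in \eqref{eq:C}. By compactness, $z^{k^*}$ lowers $\|\cdot\|_\dn$ on this
shell by at least some $\varepsilon>0$. So every orbit of $z^{k^*}$ that starts
in $\Omega_{r_2}$ visits $\Omega_{r_1}$ within $J=\lceil r_2/\varepsilon\rceil$
steps.

If $\mu<0$, take $r_1=\underline r^-$ and any $r_2>r_1$. Lemma~\ref{lem:dead}
gives $z^{Jk^*+n}(\Omega_{r_2})=\{\zero\}$. If $\mu>0$, take $r_2=\overline r^+$
and any $r_1\in(0,r_2)$. By \eqref{eq:C}, $z^{k^*}$ maps $\Omega_{r_1}$ into
itself, so Lemma~\ref{lem:dead} gives $z^{Jk^*+n}(\R^n)\subset\Omega_{r_1}$. In
both cases \eqref{eq:T} follows for every $r>0$.

\textit{Necessity.} Assume \eqref{eq:T}, and let $a$ be as in
Corollary~\ref{cor:main}. We find $k^*$ such that
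$\|z^{k^*}(x)\|_\dn<\|x\|_\dn$ for all $x\ne\zero$.

If $\mu>0$, choose $k^*\ge1$ with $z^{k^*}(\R^n)\subset\Omega_a$. This settles
the case $\|x\|_\dn>a$. For $0<\|x\|_\dn\le a$, Corollary~\ref{cor:main} shows
that the first step lowers the norm and no later step raises it.

If $\mu<0$, choose $b\ge a$ such that the compact set $z(\Omega_a)$ lies in
$\Omega_b$, and then $k^*\ge1$ with $z^{k^*}(\Omega_b)=\{\zero\}$. This settles
the case $0<\|x\|_\dn\le b$. Since $z$ lowers the norm outside $\Omega_a$, it
maps $\Omega_r$ into itself for every $r\ge b$. For $\|x\|_\dn>b$ it follows that
\[
\|z^{k^*}(x)\|_\dn\le\max\{b,\|z(x)\|_\dn\}<\|x\|_\dn .
\]
The theorem is proved.

\end{document}
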